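# Newton-like methods of maximal order for operators satisfying an autonomous differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a smooth operator $F$ with a simple zero satisfy $F'(x)=T(F(x))$, where $T$ can be evaluated. We study deterministic iterations without memory that use $n\ge1$ values of $F$ and $k\ge1$ values of $T$, with arbitrary Borel rules. For systems of $m\ge n+k$ equations we determine the maximal order exactly. It is $2k+1$ for $n=1$ and $(k+1)^2$ for $n=2$. For $n\ge3$ it is the largest product of $n$ positive even integers with sum $2(n+k-1)$. Quadrature schemes attain these orders in every Banach space. In particular, on this class the evaluation count of a scheme of Sharma, Argyros and Kumar, of reported order $4+3q$, suffices for order $2^{q+3}$, and for no more when $m\ge q+4$. In a fixed dimension $m$, the maximal order with $N$ evaluations grows like $N^{(1+o(1))N/m}$.

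**Keywords** Newton-like methods · Maximal order · Autonomous differential equation · Gauss–Radau quadrature · Banach space

**Mathematics Subject Classification** 65H10 · 65J15 · 65Y20 · 41A25

## 1 Introduction

A basic question about iterative methods is how high an order of convergence a given number of evaluations can produce (see [10, 13, 14]). We study it for the equation $F(x)=0$, where $F:\Omega\subseteq B_1\to B_2$ is infinitely differentiable, $B_1$ and $B_2$ are real Banach spaces, and $\Omega$ is open and convex. The solution $x^*$ is assumed to be simple, that is, $F'(x^*)$ has a bounded inverse.

Newton's method has order two. Sharma, Argyros and Kumar [12] follow a two-step method of order $p$ by $q\ge1$ corrections with a frozen operator, and report the order $p+3q$. With the double Newton step used in their experiments, one iteration $x\mapsto x^+$ reads

$$
\begin{aligned}
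y&=x-F'(x)^{-1}F(x),\qquad z_0=y-F'(y)^{-1}F(y),\\
z_i&=z_{i-1}-\psi F(z_{i-1})\quad(1\le i\le q),\qquad x^+=z_q,
\end{aligned}\tag{1}
$$

where $\psi$ is formed from $F'(x)$ and $F'(y)$. This takes $q+2$ values of $F$ and two derivatives.

The convergence hypotheses of [12] involve $F'(x^*)$. Following [1], Remark (a) of that paper singles out a class for which this operator is known in advance, namely the operators satisfying

$$F'(x)=T(F(x))\tag{2}$$

with a known $T$. On this class a derivative is obtained by evaluating $T$. Scheme (1) does so only at the residuals $F(x)$ and $F(y)$, although other arguments are equally available. We ask how far the order can be raised by choosing them freely.

For a quadrature rule on $[0,1]$ with nodes $\theta_l$ and weights $\omega_l$, consider the step

$$x\mapsto x-\sum_l\omega_l\,T\big(\theta_lF(x)\big)^{-1}F(x).\tag{3}$$

We write $\Gamma_j$ for this step with the $j$-point Gauss rule. We write $\Lambda_j$ for it with the Radau rule that has the node $0$ and $j\ge0$ further nodes. One step $\Lambda_1$ followed by $q+1$ steps $\Lambda_0$ gives

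$$
\begin{aligned}
z_0&=x-\Big(\tfrac14T(0)^{-1}+\tfrac34T\big(\tfrac23F(x)\big)^{-1}\Big)F(x),\\
z_i&=z_{i-1}-T(0)^{-1}F(z_{i-1})\quad(1\le i\le q+1),\qquad x^+=z_{q+1}.
\end{aligned}\tag{4}
$$

This scheme has the evaluation count of (1) and order $2^{q+3}$. Its order is easy to prove. Our main result is that, in high dimension, no method does better than the best composition of steps (3).

To make this precise, let $n,k\ge1$. An *$(n,k)$-method* $M$ receives a point $x$, evaluates $F$ at most $n$ times and $T$ at most $k$ times, and returns a point $M(x)$. The type and argument of each evaluation, and the output, are arbitrary Borel functions of $x$ and the earlier answers. Derivatives are obtained through (2). If an argument lies outside the relevant domain, $M(x)$ is undefined.

The method has *order $p$* if, for every problem satisfying (2), it is defined near $x^*$ and $M(x)-x^*=O(\|x-x^*\|^p)$. Let $P_m(n,k)$ be the supremum of the orders of $(n,k)$-methods on $\mathbb R^m$. Put

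$$R(n,k)=\max\Big\{\prod_{i=1}^n(2j_i+2):\ j_i\in\{0,1,2,\dots\},\ \sum_{i=1}^n j_i=k-1\Big\}\tag{5}$$

and

$$P(n,k)=\begin{cases}2k+1,&n=1,\\ (k+1)^2,&n=2,\\ R(n,k),&n\ge3.\end{cases}\tag{6}$$

We prove that $P_m(n,k)=P(n,k)$ whenever $m\ge n+k$.

The closest earlier bounds concern values of $F$ and its derivatives at chosen points $x$. Kung and Traub [10] conjectured that $N$ scalar evaluations give order at most $2^{N-1}$, and Colbrook [5] recently proved this. Castro Marín [4] proved the bound $2^{n+k-1}$ for systems with $n$ function values and $k$ Jacobians, and a smaller bound when Jacobians are taken only where $F$ is evaluated. These results do not apply here, because $T(s)$ is the derivative at a point with a prescribed *residual*, and that point need not be known. Indeed, we shall see that the bounds can be exceeded.

Integrating the derivative of the inverse function, as (3) does, is an established idea; see Kizner [9] and Homeier [7]. Brent [2] obtained order $2k$ from one scalar function value and $k$ derivative values. Bounding the order by perturbations that leave the data unchanged is also classical [10, 14], and it underlies [4, 5]. The use of a direction orthogonal to all earlier queries comes from oracle complexity [8, 11].

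Section 2 gives the orders of the schemes. Section 3 proves their maximality for $m\ge n+k$, and Sect. 4 treats a fixed dimension. Examples and applications follow in Sects. 5 and 6.

## 2 Convergence

**Theorem 1** *Suppose that $F$ is infinitely differentiable, satisfies (2) and has a simple zero $x^*$. Then $\Gamma_j$ has order $2j+1$ and $\Lambda_j$ has order $2j+2$. For all $n,k\ge1$, some composition of these steps is an $(n,k)$-method of order $P(n,k)$ in every Banach space.*

*Proof* Let $G$ be the local inverse of $F$ with $G(0)=x^*$. By (2), $G'(s)=T(s)^{-1}$ near $0$. Hence, with $f=F(x)$,

$$x^*=x-\int_0^1T(\theta f)^{-1}f\,d\theta .$$

The derivative of order $d-1$ of the integrand is $G^{(d)}(\theta f)f^d=O(\|x-x^*\|^d)$. By Taylor's theorem, a rule that is exact through degree $d-2$ therefore gives a step of order $d$. The Gauss and Radau rules are exact through degrees $2j-1$ and $2j$, respectively [6].

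Orders multiply under composition. The steps $\Lambda_{j_1},\dots,\Lambda_{j_n}$ share the value $T(0)$, so together they use $1+\sum j_i$ values of $T$. This gives order $R(n,k)$. For $n=1$ use $\Gamma_k$. For $n=2$ apply $\Gamma_{k/2}$ twice if $k$ is even, and $\Lambda_{(k-1)/2}$ twice if $k$ is odd. □

## 3 Maximal order-I

We first define a family of test problems in an arbitrary dimension $m$. Let $N=n+k$, let $D$ be the least positive integer with

$$\binom{m+D}{m}>N,\tag{7}$$

and put $\Delta=2^ND^n$. Note that $D=1$ exactly when $m\ge N$.

Let $V$ be the space of real polynomials of degree at most $\Delta$ on $\mathbb R^m$. Fix a Euclidean norm on $V$ so large that $|u(s)|\le\|u\|$ and $|\nabla u(s)|\le\|u\|$ for $|s|\le1$. Give $V^m$ the product Euclidean norm.

For $H\in K=\{H\in V^m:\|H\|<1/4\}$, put $G(s)=s+H(s)$. By the contraction principle, for $|x|<1/2$ the equation $G(s)=x$ has a unique solution $s=F_H(x)$ in the unit ball. The map $F_H$ is analytic and has the simple zero $x^*=H(0)$. It satisfies (2) with $T(s)=G'(s)^{-1}$ for $|s|<1$.

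**Theorem 2** *Let $n,k\ge1$ and $m\ge n+k$, and let $M$ be an $(n,k)$-method on $\mathbb R^m$. Then, for almost every $H$ with $\|H\|<1/8$, the relation*

$$M(x)-x^*=o\big(|x-x^*|^{P(n,k)}\big)\qquad(x\to x^*)$$

*fails for $F_H$. Consequently, $P_m(n,k)=P(n,k)$.*

The proof needs five lemmas. They are stated for any $m$, since Sect. 4 uses them too.

**Lemma 1** *There are $C,\eta>0$, depending only on $N$, with the following property. Let $i,j\le N+1$, let $\xi_1,\dots,\xi_i$ be real numbers of modulus at least $1/2$, and let $\zeta_1,\dots,\zeta_j$ be any real numbers. Then some polynomial $\Phi$ of degree at most $i+2j$, with coefficients bounded by $C$, satisfies*

$$\Phi(0)=1,\qquad \Phi(\xi_l)=0\quad(l\le i),\qquad\Phi'(\zeta_l)=0\quad(l\le j).$$

*If some $|\zeta_l|\le\eta$, the degree can be taken to be at most $i+2j-1$.*

*Proof* Take any sequence of such data with $i,j$ fixed. After passing to a subsequence and renumbering, $\zeta_1,\dots,\zeta_\nu$ tend to $0$, the other $\zeta_l$ stay away from $0$, and

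$$W(t)=\prod_{l\le i}(1-t/\xi_l)\prod_{l>\nu}(1-t/\zeta_l)^2$$

converges coefficientwise. Put $\Phi(t)=W(t)(1+c_1t+\dots+c_\nu t^\nu)$.

The remaining conditions hold if the divided differences $\Phi'[\zeta_1,\dots,\zeta_l]$ vanish for $l\le\nu$. This linear system for $c_1,\dots,c_\nu$ converges to the system $\Phi^{(l)}(0)/(l-1)!=0$, $1\le l\le\nu$. The limit system is triangular and nonsingular, since $W(0)=1$. So along the subsequence there are eventually solutions with bounded coefficients and degree at most $i+2j-\nu$.

If either assertion were false, we could choose a sequence along which the least possible coefficient bound tends to infinity, with $\min|\zeta_l|\to0$ in the second case. This contradicts what was just shown. □

The domains of $F_H$ and $T$ do not depend on $H$. By replacing useless evaluations and adding dummy ones, we may assume that $M$ stays in these domains, never repeats an evaluation, and makes exactly $n$ and $k$ evaluations of the two types.

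Fix a starting point $x_0$. A *record* $\tau$ is the list of evaluations and answers up to some moment of the run. Its *$F$-nodes* are the returned residuals $f=F_H(x)$, and its *$T$-nodes* are the arguments of $T$. Put

$$V_\tau=\{u\in V:\ u=0\text{ at the }F\text{-nodes},\ \nabla u=0\text{ at the }T\text{-nodes}\}.$$

If $H$ produces $\tau$, then the set of all parameters producing $\tau$ is $K\cap L_\tau$, where $L_\tau=H+V_\tau^m$. Let $\lambda_\tau$ be Lebesgue measure on this affine space.

**Lemma 2** *Let $H$ be uniformly distributed on $K$. Conditionally on the record $\tau$ after a given number of evaluations, $H$ has a density on $K\cap L_\tau$, with respect to $\lambda_\tau$, that is proportional to $\prod_f\det G'(f)$. The product is over the $F$-nodes, and each factor lies in $[(3/4)^m,(5/4)^m]$.*

*Proof* We use induction. Given $\tau$, the next evaluation is fixed. A value of $T$ reveals the linear function $H'(s)$ of $H$, so the density is simply restricted and renormalized.

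Now consider an evaluation of $F$ at $x$. On $K\cap L_\tau$, the map $H\mapsto f=F_H(x)$ has derivative $\dot H\mapsto-G'(f)^{-1}\dot H(f)$. Its normal Jacobian is $\kappa(f)^m/\det G'(f)$, where $\kappa(f)$ is the norm of the functional $u\mapsto u(f)$ on $V_\tau$.

We claim that $\kappa(f)>0$. Since $x$ is new, $f$ is not an earlier $F$-node. Choose a linear form that separates the distinct nodes, including $f$. Hermite interpolation in this form gives a polynomial of degree at most $2N-1\le\Delta$ that has zero gradient at all nodes, equals $1$ at $f$, and vanishes at the other nodes. This proves the claim.

The number $\kappa(f)$ is constant on each level set of the map. By the coarea formula, conditioning on $f$ therefore multiplies the density by $\det G'(f)$, up to normalization. The bounds follow from $\|H'(f)\|<1/4$. □

Fix $0<\delta\le1/8$ and $0<\varepsilon<1$, and put $\|u\|_\delta^2=\|u\|^2+\delta^{-2}u(0)^2$. Define

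$$
\begin{aligned}
\beta_\tau(s)&=\max\{|u(s)|:\ u\in V_\tau,\ \|u\|_\delta\le1\},\\
\sigma_\tau(s)&=\max\{|w(s)|:\ \deg w\le D,\ \|w\|\le1,\ w=0\text{ at }0\text{ and at all nodes of }\tau\}.
\end{aligned}
$$

Both are semialgebraic, hence Borel, functions of $s$ and the nodes. The first measures the remaining uncertainty in $G(s)$. For $D=1$, the second is comparable to the distance from $s$ to the span of the nodes.

Call a run *regular* if both of the following hold:

(r1) $\sigma_\tau(f)\ge\varepsilon\beta_\tau(f)^D$ for each $F$-node $f$, where $\tau$ is the record preceding it;

(r2) $|M(x_0)-x^*|\ge\varepsilon\beta_\tau(0)$ for the final record $\tau$.

**Lemma 3** *Within the set $A=\{H:\|H\|<1/8,\ |H(0)-x_0|<\delta\}$, the parameters whose run is not regular have volume at most $C\varepsilon^{1/D}\delta^m$. Here $C$ depends only on $m,n,k$.*

*Proof* The set $A^+=\{H\in K:|H(0)-x_0|<2\delta\}$ has volume at most $C\delta^m$. By Lemma 2, it suffices to show the following for each record $\tau$: the parameters in $A\cap L_\tau$ that violate the condition attached to $\tau$ have $\lambda_\tau$-measure at most $C\varepsilon^{1/D}\lambda_\tau(A^+\cap L_\tau)$.

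We use an averaging argument. Let $u\in V_\tau$ with $\|u\|_\delta=1$, and write $H_v=H+uv$ for $v\in\mathbb R^m$. If $H\in A\cap L_\tau$ and $|v|\le1/8$, then $H_v\in A^+\cap L_\tau$. Suppose that a Borel set $B\subseteq A\cap L_\tau$ satisfies

$$\operatorname{vol}\{|v|\le1/8:\ H_v\in B\}\le\gamma\qquad\text{for all }H\in B.\tag{8}$$

By translation invariance,

$$\lambda_\tau(B)\operatorname{vol}\{|v|\le\tfrac1{16}\}=\int_{L_\tau}\operatorname{vol}\{|v|\le\tfrac1{16}:\ H_v\in B\}\,d\lambda_\tau(H).$$

The integrand vanishes outside $A^+$. Where it is nonzero, it is at most $\gamma$, by (8) applied to one of the points $H_v\in B$. Hence $\lambda_\tau(B)\le C\gamma\lambda_\tau(A^+\cap L_\tau)$.

For (r2) we may assume $\beta_\tau(0)>0$, and we choose $u$ with $u(0)=\beta_\tau(0)$. The output does not depend on $v$, while the zero moves by $\beta_\tau(0)v$. So the violating set satisfies (8) with $\gamma=C\varepsilon^m\le C\varepsilon^{1/D}$.

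For (r1), let the next evaluation be $F(x)$. There are at most $N-1$ earlier nodes. By (7), some $w$ of norm one and degree at most $D$ vanishes at them and at $0$. Take a basis of $V_\tau$ that is orthonormal for $\|\cdot\|_\delta$. If (r1) fails, some basis element $u$ satisfies

$$|w(f)|<C\varepsilon|u(f)|^D.\tag{9}$$

Fix $u$, and let $B$ be the subset of $A\cap L_\tau$ on which (9) holds.

For $H\in B$ and $|v|\le1/8$, put $G_v=G+uv$, $f_v=F_{H_v}(x)$ and $b=|u(f_0)|$. Then $0<b\le1$. From $G_v(f_0)-G_v(f_v)=u(f_0)v$ we get $|f_v-f_0|\le b/6$, and so

$$5b/6\le|u(f_v)|\le7b/6 .$$

The map $v\mapsto f_v$ is injective, because $v=(x-G(f_v))/u(f_v)$. Its derivative is $-u(f_v)G_v'(f_v)^{-1}$, whose determinant has modulus at least $b^m/C$. Thus the volume in (8) is at most

$$C\operatorname{vol}\{|t|\le1:\ |w(f_0+bt)|\le C\varepsilon b^D\}.\tag{10}$$

By equivalence of norms, $\max_{|t|\le1}|w(f_0+bt)|\ge b^D/C$. The Brudnyi–Ganzburg inequality [3] states that

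$$\sup_U|g|\le\big(4m\operatorname{vol}U/\operatorname{vol}E\big)^D\sup_E|g|$$

for a convex body $U\subset\mathbb R^m$, a subset $E\subseteq U$ of positive measure and a polynomial $g$ of degree at most $D$. It bounds (10) by $C\varepsilon^{1/D}$. Summing over the basis completes the proof. □

From now on, constants implied by $\lesssim$, $\gtrsim$ and the word "bounded" may depend on $m,n,k,\varepsilon$, but not on $\delta$ or the run.

A polynomial $u$ has *weight $a$* if $\deg u\le a$ and $\|u\|\lesssim\delta^{-a}$. Thus a weight is an upper bound, and weights add under multiplication. If $\Phi$ has degree $d$ and bounded coefficients, then $\Phi(u)$ has weight $da$. In the applications below, all weights are at most $\Delta$.

A *witness* for a record $\tau$ is an element $u\in V_\tau$ with $u(0)=1$. A witness of weight $a\ge1$ satisfies $\|u\|_\delta\lesssim\delta^{-a}$, so

$$\beta_\tau(s)\gtrsim|u(s)|\,\delta^a.\tag{11}$$

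**Lemma 4** *Suppose that, for each $\varepsilon$, the final record of every regular run has a witness of weight $p\ge1$. Then $M(x)-x^*=o(|x-x^*|^p)$ fails for almost every $H$ with $\|H\|<1/8$.*

*Proof* By (r2) and (11), regular runs have error $\gtrsim\delta^p$. Let $g_\delta(H)$ be the proportion of starting points in the ball $|x_0-H(0)|<\delta$ whose run is not regular. Lemma 3 and Fubini's theorem give

$$\int_{\|H\|<1/8}g_\delta(H)\,dH\le C\varepsilon^{1/D}.$$

If the error for $F_H$ is $o(|x-x^*|^p)$, then $g_\delta(H)=1$ for all small $\delta$. By Fatou's lemma along a sequence $\delta\to0$, the set of such $H$ has outer measure at most $C\varepsilon^{1/D}$. Now let $\varepsilon\to0$. □

It remains to construct witnesses. Divide the run into stages. Stage $i$ consists of the $i$-th $F$-node $f_i$ and the $j_i$ $T$-nodes that follow it before the next $F$-node. Let $j_0$ be the number of $T$-nodes preceding $f_1$. Before stage 1, the constant $1$ is a witness of weight $1$.

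Suppose that a regular run has a witness $u$ of weight $a\ge1$ just before an $F$-node $f$, and that $u(f)\ne0$. By (r1) and (11), there is a polynomial $z$ of degree at most $D$ such that

$$z=0\text{ at }0\text{ and at all earlier nodes},\qquad z(f)=1,\qquad\|z\|\lesssim\big(|u(f)|\delta^a\big)^{-D}.\tag{12}$$

**Lemma 5** *In a regular run, let $u$ be a witness of weight $a\ge1$ before a stage with $F$-node $f$ and $j$ new $T$-nodes.*

(a) *After the stage there is a witness of weight $(2j+2)Da$.*

(b) *Suppose that $D=1$ and $|1-u(f)|<1/2$. Let $h$ have weight $c$, equal $1$ at $f$, and vanish at all earlier $T$-nodes. Then after the stage there is a witness of weight*

$$\max\{da,\ (j+1)a+dc\},\qquad d=2j+1.\tag{13}$$

*It is a polynomial in $u,z,h$ with bounded coefficients. If $|1-u|$, $|z|$ and $|1-h|$ are all at most $\eta$ at some new $T$-node, then (13) holds with $d=2j$.*

*Proof* First let $|1-u(f)|\ge1/2$. Apply Lemma 1 with $\xi_1=1$ and $\xi_2=1-u(f)$, taking as $\zeta_l$ the values of $1-u$ at the new $T$-nodes. Then $\Phi(1-u)$ is a witness of weight $(2j+2)a$.

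Now let $|1-u(f)|<1/2$, so that $z$ in (12) has weight $Da$. Say that a univariate polynomial is *adapted* to a polynomial $y$ if it is given by Lemma 1 with the single point $\xi_1=1$ and with the values of $y$ at the new $T$-nodes as the $\zeta_l$. Let $\Phi$ be adapted to $1-u$. Then

$$u^+=\Phi(1-u)-\Phi\big(1-u(f)\big)\,g\tag{14}$$

is a witness, provided that $g$ equals $1$ at $f$, vanishes at $0$ and at the earlier $F$-nodes, and has zero gradient at all $T$-nodes. The factor multiplying $g$ is bounded.

(a) Take $g=1-\Psi(z)$, where $\Psi$ is adapted to $z$ with the additional point $\zeta=0$. By the last assertion of Lemma 1, $\deg\Psi\le2j+2$. Since $\Psi'(0)=0$, the gradient of $g$ vanishes at the earlier $T$-nodes as well as the new ones. So (14) is a witness of the required weight.

(b) Let $\Psi$ be adapted to $z$ and let $X$ be adapted to $1-h$. In both cases of the statement, $\Phi$, $\Psi$ and $X$ can be taken of degree at most $d$.

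Let $\pi$ be a univariate polynomial of norm one whose zeros are the distinct values of $z$ at the new $T$-nodes, each taken once. Then $\Psi'=\pi\rho$ for a polynomial $\rho$. Its coefficients are bounded, since in bounded degree the norm of a product is comparable to the product of the norms. Put

$$\Theta(t)=\rho(0)\int_0^t\pi(\theta)\,d\theta,\qquad g=1-\Psi(z)+\big(1-X(1-h)\big)\Theta(z).$$

Then $g(f)=1$, and $g$ vanishes wherever $z$ does. At an earlier $T$-node we have $z=h=0$, so

$$\nabla g=\big(\Theta'(0)-\Psi'(0)\big)\nabla z=0.$$

At a new $T$-node, $\Psi'(z)$, $\Theta'(z)$ and $X'(1-h)$ all vanish, so again $\nabla g=0$. Since $\deg\Theta\le j+1$, the witness (14) has weight (13). □

*Proof of Theorem 2* Here $D=1$. By Lemma 4, we must give each regular run a final witness of weight $P(n,k)$.

If $j_0\ge1$, then Lemma 5(a) gives the weight $\prod_{i=1}^n(2j_i+2)\le R(n,k)\le P(n,k)$. Assume therefore that $j_0=0$, and put $J_i=j_1+\dots+j_i$.

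Call the run *settled* if, after some stage $i$ with $J_i\ge1$, it has a witness of weight $R(i,J_i)$. By (5),

$$(2j+2)R(i,J)\le R(i+1,J+j).\tag{15}$$

Hence Lemma 5(a) gives a settled run a final witness of weight $R(n,k)$, which suffices.

We shall use two elementary constructions. First, for distinct points $s',f$ of the unit ball, the affine function

$$\ell_{s',f}(s)=\frac{\langle s-s',f-s'\rangle}{|f-s'|^2}$$

vanishes at $s'$ and equals $1$ at $f$. It has weight $c\ge1$ if $|f-s'|\gtrsim\delta^c$.

Second, suppose that $|f_1|,\dots,|f_i|\gtrsim\delta^c$, where $c\ge1$. Then after stage $i$ there is a witness of weight

$$(i+2J_i)c.\tag{16}$$

Indeed, $i$ sufficiently thin slabs through the origin cannot cover the unit sphere. So some linear form $y$ of weight $c$ has $|y(f_l)|\ge1/2$ for all $l\le i$, and Lemma 1 supplies a witness $\Phi(y)$.

Below, $\eta_1,\dots,\eta_4$ are positive constants independent of $\delta$ and of the run. Each is chosen sufficiently small after the preceding ones.

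*The first stage containing a $T$-node.* Let this be stage $i$. At each of $f_1,\dots,f_i$, replace $u$ by $u-u(f)z$, or keep $u$ if $u(f)=0$. By (12), the witness remains affine and of weight $1$. In particular, $|f_1|\gtrsim\delta$. With $\Phi$ adapted to $1-u$, the polynomial $u_1=\Phi(1-u)$ is a witness of weight $2j_i+1$ after stage $i$.

If $i\ge2$, the run is settled, because $2j_i+1\le4j_i\le R(i,j_i)$. If $i=1$ and some $T$-node has norm at most $\eta_1\delta$, then Lemma 1 lowers the weight to $2j_1=R(1,j_1)$, and the run is again settled.

In the remaining case, all nodes of stage 1 have norm $\gtrsim\delta$. The witness $u_1$ has weight

$$a=2j_1+1\ge3,$$

and it has bounded coefficients as a polynomial in $s/\delta$. This completes the case $n=1$.

*The second stage.* If $|f_2|\ge\eta_2\delta$, then (16) gives the weight $2+2J_2\le4J_2\le R(2,J_2)$, and the run is settled.

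Otherwise $|1-u_1(f_2)|<1/2$. Let $h=\prod\ell_{s',f_2}$, where $s'$ runs over the $T$-nodes of stage 1. This polynomial has weight $j_1$ and bounded coefficients in $s/\delta$. Since $\eta_2$ is small compared with $\eta_1$, we also have $|1-h(s)|\le\eta$ for $|s|\le\eta_2\delta$. With $r=j_1-j_2$, Lemma 5(b) gives a witness $u_2$ of weight

$$(2j_1+1)(2j_2+1)+\max\{r,0\}=(J_2+1)^2-r^2+\max\{r,0\}.\tag{17}$$

This is at most $(J_2+1)^2$, which completes the case $n=2$.

Let $n\ge3$. We have $R(2,J)=(J+1)^2$ for odd $J$, and $R(2,J)=(J+1)^2-1$ for even $J$. Since $r$ and $J_2$ have the same parity, (17) settles the run unless $r=0$. So let $j_1=j_2=j$. Then $R(2,J_2)=a^2-1$.

If a $T$-node of stage 2 has norm at most $\eta_3\delta^a$, the last assertion of Lemma 5(b) applies. It gives the weight

$$\max\{4j^2+2j,\ 4j^2+3j+1\}\le4j^2+4j=a^2-1,$$

and the run is settled.

Otherwise all nodes of stage 2 have norm $\gtrsim\delta^a$; for $f_2$ this follows from (12). The witness $u_2$ has weight $a^2$. It has bounded coefficients in $s/\delta^a$, because $u_1$, $z$ and $h$ do.

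*The third stage.* Write $l=j_3$. By (15),

$$R(3,J_3)\ge(a^2-1)(2l+2).\tag{18}$$

Suppose first that $|f_3|\ge\eta_4\delta^a$. If $l\ge1$, then (16) gives the weight $(2a+2l+1)a$. This is at most the right side of (18), since $a+2\le2l(a^2-a-1)$. If $l=0$, multiply the functions $\ell_{f,0}$ over the three $F$-nodes and the functions $\ell_{s',0}^2$ over the $T$-nodes. The product is a witness of weight

$$(1+2a)+(2j+2ja)=a^2+2a\le2(a^2-1).$$

In both cases the run is settled.

Finally, let $|f_3|<\eta_4\delta^a$. Then $|1-u_2(f_3)|<1/2$. The product $h=\prod\ell_{s',f_3}$ over the earlier $T$-nodes has weight $j+ja=(a^2-1)/2$. Lemma 5(b) gives the weight

$$\max\big\{(2l+1)a^2,\ (2l+\tfrac32)a^2-l-\tfrac12\big\}.\tag{19}$$

If $2l+3\le a^2$, then (19) is at most the right side of (18). If $2l+3>a^2$, then $l(2a+1)\ge a^2$, and (19) is at most

$$(2l+2)a^2\le2l(a+1)^2=(2j+2)(2j+2)(2l)\le R(3,J_3).$$

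Thus every regular run is settled when $n\ge3$. This proves the first assertion of the theorem. The second follows from it and Theorem 1. □

**Corollary 1** *Let $m\ge N\ge2$. The maximum of $P_m(n,k)$ over $n,k\ge1$ with $n+k=N$ is $3,5,9$ for $N=2,3,4$, respectively, and is $2^{N-1}$ for $N\ge5$.*

*Proof* Since $2j+2\le2^{j+1}$, we have $R(n,k)\le2^{N-1}$, with equality for $k=1$. The other candidates in (6) are $2N-1$ and $(N-1)^2$. They give the three exceptional values, and they do not exceed $2^{N-1}$ when $N\ge5$. □

## 4 Maximal order-II

In a fixed dimension, finitely many values of $T$ determine any given Taylor polynomial of $G'$ at $0$ to high accuracy. This changes the growth of the maximal order.

**Theorem 3** *Let $m,n,k,d\ge1$ with $k\ge\binom{m+d-1}{m}$. Let $N=n+k$, and let $D$ be as in (7). Then*

$$(d+1)^n\le P_m(n,k)\le2^ND^n.\tag{20}$$

*Consequently, for fixed $m$ and $N\to\infty$,*

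$$\max_{n+k=N}P_m(n,k)=N^{(1+o(1))N/m}.$$

*Proof* Applying Lemma 5(a) at every stage gives a final witness of weight $D^n\prod_{i=1}^n(2j_i+2)\le2^ND^n$. Lemma 4 yields the upper bound.

For the lower bound, return $x$ if $F(x)=0$. Otherwise put $p=(d+1)^n$ and $\varrho=|F(x)|^p$. Evaluate $T$ at the points $\varrho\alpha$, where $\alpha$ runs over the $\binom{m+d-1}{m}$ multi-indices with $|\alpha|\le d-1$. Let $\Pi$ be the matrix polynomial of degree at most $d-1$ that interpolates $G'=T^{-1}$ at these points.

The Taylor remainder of $G'$ is $O(\varrho^d)$ at the nodes. Rescaling by $\varrho$ shows that the coefficient of $s^\alpha$ in $\Pi$ differs from the Taylor coefficient by $O(\varrho^{d-|\alpha|})=O(\varrho)$. Hence the step

$$y\mapsto y-\int_0^1\Pi\big(\theta F(y)\big)F(y)\,d\theta$$

has error $O(|y-x^*|^{d+1}+\varrho|y-x^*|)$. It is the classical inverse Taylor step [13] with the expansion taken at $0$. Starting from $x$, $n$ such steps use $n$ values of $F$ and give error $O(|x-x^*|^p)$.

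For fixed $m$ we have $D=O(N^{1/m})$. So the logarithm of the upper bound in (20) is at most $(N/m)\log N+O(N)$. For the lower bound, take $k=\lceil N/\log N\rceil$ and $d=\lfloor k^{1/m}\rfloor$. This is allowed because $\binom{m+d-1}{m}\le d^m$. Then

$$n\log(d+1)\ge\frac{N-k}{m}\log k=(1-o(1))\frac Nm\log N.\qquad\square$$

**Remark** (a) Corollary 1 needs a dimension that grows linearly with $N$. Taking $d=2$ and $k=m+1$ in (20) gives order $3^{N-m-1}$. This exceeds $2^{N-1}$ whenever $m<(1-\log_32)(N-1)$, where $1-\log_32=0.369\ldots$. We have not determined $P_m(n,k)$ exactly for $m<n+k$.

(b) In practice $T(0)$ would be computed once and stored. If it is not counted, the maximal order with $n$ values of $F$ and $k\ge0$ further values of $T$ is $R(n,k+1)$, provided that $m\ge n+k+1$. Radau steps attain this order, and the case $j_0\ge1$ in the proof of Theorem 2 gives the upper bound.

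(c) Our model charges $F'(x)=T(F(x))$ as one value of $T$, together with one value of $F$ if $F(x)$ is not yet known. We make no claim about a model in which both $T(s)$ and $F'(x)$ are available at arbitrary arguments for a single evaluation each.

## 5 Examples

**Example 1** Let $F(x)=e^x-1$ and $T(s)=1+s$, as in Remark (a) of [12]. Expansion at $x^*=0$ gives

$$\Gamma_1(x)=x-2\tanh\frac x2\sim\frac{x^3}{12},\qquad\Lambda_0(x)\sim-\frac{x^2}{2},\qquad\Lambda_1(x)\sim-\frac{x^4}{36}.$$

Thus $\Gamma_1(\Gamma_1(x))\sim x^9/20736$, with four evaluations. Scheme (4) with $q=1$ gives $x^+\sim-x^{16}/13436928$, with five evaluations.

**Example 2** Let $b_i>0$ with $\sum b_i<1$, and consider the coupled system

$$F_i(x)=\frac{e^{x_i}}{1+\sum_{l=1}^me^{x_l}}-b_i,\qquad i=1,\dots,m.$$

It satisfies (2) with $T(s)=\operatorname{diag}(b+s)-(b+s)(b+s)^{\mathsf T}$. The matrix $T(0)$ is positive definite, so Theorem 1 applies. More generally, the likelihood equation of a natural exponential family with variance function $\mathcal V$ and observed mean $b$ satisfies (2) with $T(s)=\mathcal V(b+s)$.

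## 6 Applications

The product in (5) is largest when the $j_i$ differ by at most one. Writing $n+k-1=\mu n+\nu$ with $0\le\nu<n$, we get

$$R(n,k)=2^n\mu^{n-\nu}(\mu+1)^\nu .$$

Table 1 lists the first maximal orders.

**Table 1** Maximal order $P(n,k)$ for $m\ge n+k$

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $n=1$ | 3 | 5 | 7 | 9 | 11 | 13 |
| $n=2$ | 4 | 9 | 16 | 25 | 36 | 49 |
| $n=3$ | 8 | 16 | 32 | 64 | 96 | 144 |
| $n=4$ | 16 | 32 | 64 | 128 | 256 | 384 |

On the class (2), scheme (1) is a $(q+2,2)$-method, and $P(q+2,2)=2^{q+3}$. The evaluation counts of the methods $M_7$ and $M_{10}$ of [12] therefore suffice for orders $16$ and $32$. These orders are attained by (4), and they cannot be exceeded for $m\ge5$ and $m\ge6$, respectively.

By [4, Theorem 3.4], a method with the same counts that takes derivatives only where it evaluates $F$ has order at most $3\cdot2^{q+1}$. So the freedom to evaluate $T$ away from the computed residuals is necessary for reaching the maximal order.
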